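# Exact Minimax Risk for Estimating Stability Under Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of a system is the smallest Kullback–Leibler shift of its environment that raises its expected cost to a given threshold. Namkoong, Ma, and Glynn bounded the minimax error of estimating stability for costs with Gamma-like tails. Their bounds agree up to powers of $\log n$, on part of the parameter range. We determine the minimax risk up to a factor $1+o(1)$ on all of their classes, both in expectation and at high confidence. We also remove their assumption on the optimal dual variable. Without it, the risk is an explicit constant times $\log\log n/\log n$. At high confidence, the plug-in estimator can lose a power of $n$. A winsorized version attains the optimal order in both the sample size and the confidence level, without knowing any parameter of the class.

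## 1 Introduction

A policy that works well on the data used to design it may fail when its environment changes. To assess this danger before deployment, one can ask how large a change is needed to make performance unacceptable. For a random cost $R\sim P$ and a threshold $y$, this leads to the *stability*
$$
I(P)=\inf_Q\{D_{\rm kl}(Q\|P): E_Q R\ge y\}.
$$
The most damaging shifts put weight on costs that are rarely observed, so $I(P)$ can be hard to estimate from an i.i.d. sample $R_1,\dots,R_n$.

Namkoong, Ma, and Glynn [18] quantified this difficulty. Their class $\mathcal P$ consists of nonnegative costs whose moment generating function diverges at $\sigma$ and lies below that of $\mathsf{Gamma}(m,\sigma)$, and whose optimal dual variable is at most $\sigma-\gamma/y$ (Definition 1 below). The key parameter is
$$
a=\frac{\gamma}{\sigma y}.
$$
Define the minimax risk and the minimax error at confidence $1-\delta$ by
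$$
\mathfrak M_n=\inf_{\hat I}\sup_{P\in\mathcal P}E_P|\hat I-I(P)|,
$$
$$
\mathfrak M_{n,\delta}=\inf\Big\{t:\ \sup_{P\in\mathcal P}P^n(|\hat I-I(P)|>t)\le\delta\ \text{ for some }\hat I\Big\}.
$$
The main result of [18], for integer $m$ and $\gamma\in(0,1)$, is the rate $n^{-(a\wedge 1/2)}$ up to logarithms. When $a\le1/2$ and $\delta<1/2$ is fixed, their bounds are
$$
n^{-a}(\log n)^{-(2-\gamma)}\ \lesssim\ \mathfrak M_{n,\delta}\ \lesssim\ \delta^{-2(1-a)}\,n^{-a}(\log n)^{1+2m(1-a)}. \tag{1}
$$
Their lower bounds require $\gamma>1/2$.

**Main contributions.** We replace these bounds by asymptotic equalities. Put
$$
\epsilon=\frac{\log(1/\delta)}{n},\qquad L=\log\frac1\epsilon,
$$
and define a rate $r$ and constants $A,B$ as follows.

| Regime | $r(\epsilon)$ | $A$ | $B$ |
|---|---|---|---|
| $a>1/2$ | $\sqrt\epsilon$ | $\sqrt{2V_*/\pi}$ | $\sqrt{2V_*}$ |
| $0<a\le 1/2$ | $\epsilon^a\,(eL/m)^{m(1-a)}$ | $v_a/M_*$ | $c_a/(2M_*)$ |
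| $a=0$ | $(\log L)/L$ | $(m+1)\sigma y/2$ | $(m+1)\sigma y/2$ |

The positive, finite constants $V_*,M_*,c_a,v_a$ are defined in Section 2. Let $\gamma_{\max}$ be the supremum of those $\gamma$ for which $\mathcal P$ is nonempty. We always have $\gamma_{\max}\ge m$, so the following theorem covers every Gamma-like class in [18].

**Theorem 1.** *Fix real numbers $\sigma>0$, $m>0$, $y>m/\sigma$ and $0\le\gamma<\gamma_{\max}$.*

1. *As $n\to\infty$, $\ \mathfrak M_n=(A+o(1))\,r(1/n)$.*
2. *As $\delta\to0$ and $\epsilon\to0$, at any relative speed, $\ \mathfrak M_{n,\delta}=(B+o(1))\,r(\epsilon)$.*
3. *There are $c,C,\epsilon_0>0$ such that $c\,r(\epsilon)\le\mathfrak M_{n,\delta}\le C\,r(\epsilon)$ whenever $\delta\le1/4$ and $\epsilon\le\epsilon_0$. For $\gamma>0$, the upper bound is attained by an estimator that does not depend on $\sigma$, $\gamma$ or $m$.*

Neither side of (1) is therefore sharp. The correct power of the logarithm is $m(1-a)$, and it persists at the transition point $a=1/2$. Confidence costs a power of $\log(1/\delta)$ rather than of $1/\delta$. For $\gamma\le1/2$, even the exponent of $n$ had no matching lower bound in [18]. The case $\gamma=0$ describes what happens when nothing is assumed about the dual variable.

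**Related work.** The stability measure comes from sensitivity analysis [1, 15], and related criteria appear in [2, 11]. Plug-in estimation of cumulant generating functions and rate functions at a fixed distribution is studied in [9, 10, 19]. To our knowledge, the bounds of [18] are the best minimax results for stability. We use their framework, and the idea of hiding a perturbation in the unobserved tail, which they trace to [12].

Our estimators draw on robust mean estimation. The rate $\epsilon^{1-1/p}$ for a mean under a $p$th moment bound is known [4, 6], and winsorization is a standard route to logarithmic dependence on $\delta$ [16]. Catoni [5] obtained sharp constants with logarithmic influence functions. The statistic in our Lemma 2(b) is a recentered form of the logarithmic smoothing estimator of Sakhi et al. [20].

Tuning an estimator of a linear functional to the hardest two-point test goes back to [7, 13]. Van Parys and Zwart [23] use convex analysis and Chernoff information to obtain optimal estimators of heavy-tailed means, and Lemma 2(b) is a tool in the same spirit. Minimax quantiles are studied systematically in [17]. Our use of a limiting Poisson problem follows Le Cam's approach to limits of experiments [14]. What we add is a reduction of stability estimation to these linear problems that loses no constant, and the analysis of $\mathcal P$ that makes the reduction tight.

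## 2 Stability

**Dual reformulation.** For a distribution $P$ on $[0,\infty)$, write
$$
M_P(\lambda)=E_Pe^{\lambda R},\qquad J_P(\lambda)=\lambda y-\log M_P(\lambda).
$$

**Lemma 1** ([8]; see [18, Lemma 1]). *If $E_PR\le y<\operatorname{ess\,sup}R$, then $I(P)=\sup_{\lambda\ge0}J_P(\lambda)$.*

We use this formula to define $I$ for empirical distributions as well, and write $\lambda^*(P)$ for the maximizer.

**Definition 1** ([18]). Let $\bar\lambda=\sigma-\gamma/y=\sigma(1-a)$. The class $\mathcal P$ consists of the distributions $P$ such that

1. $R\ge0$ and $M_P(\sigma)=\infty$;
2. $M_P(\lambda)\le(1-\lambda/\sigma)^{-m}$ for $0\le\lambda<\sigma$;
3. $\lambda^*(P)\le\bar\lambda$.

The further requirement $E_PR\le m/\sigma$ in [18] follows from Condition 2 by letting $\lambda\downarrow0$. Under Conditions 1 and 2, $J_P$ is strictly concave on $[0,\sigma)$, increases at $0$, and tends to $-\infty$ at $\sigma$. Hence $\lambda^*(P)\in(0,\sigma)$ is well defined, $0\le I(P)\le\sigma y$, and Condition 3 is void when $\gamma=0$. The distribution $\mathsf{Gamma}(m,\sigma)$ has $\lambda^*=\sigma-m/y$, which shows that $\gamma_{\max}\ge m$.

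**The constants.** For $a>1/2$, let
$$
V(P)=\frac{M_P(2\lambda^*(P))}{M_P(\lambda^*(P))^2}-1,\qquad V_*=\sup_{P\in\mathcal P}V(P).
$$
Members of $\mathcal P$ are nondegenerate, so $V_*>0$, and Condition 2 gives $V_*\le(2a-1)^{-m}-1$.

For $0<a\le1/2$, let $p=1/(1-a)\in(1,2]$ and
$$
M_*=\inf_{P\in\mathcal P}M_P(\bar\lambda),\qquad c_a=\sup_{0<u<1}\frac{u}{\chi(u)^a},
$$
where
$$
\chi(u)=\max_{0\le t\le1}d_t(u),\qquad d_t(u)=1-tu-(1-u)^t.
$$
The quantity $\chi(u)$ is the Chernoff information between Poisson laws with means $1$ and $1-u$. Differentiating in $t$ gives
$$
\chi(u)=1-w+w\log w,\qquad w=\frac{u}{-\log(1-u)}\in(1-u,1). \tag{2}
$$

The last constant is the value of a Poisson problem. Let $\mathcal N$ be the set of finitely supported measures $\nu$ on the positive rationals with $\int z^p\,d\nu\le1$. We observe independent counts $N_z\sim\mathsf{Poisson}(\nu\{z\})$, one for each positive rational $z$, and estimate $\theta(\nu)=\int z\,d\nu$. Set
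$$
v_a=\inf_{\hat\theta}\sup_{\nu\in\mathcal N}E_\nu|\hat\theta-\theta(\nu)|.
$$
Both $c_a$ and $v_a$ depend on $a$ alone. The constant $M_*$ is determined by a two-point distribution.

**Proposition 1.** *Let $0<a\le1/2$. For $x>y$, let $S_x$ be the law on $\{0,x\}$ with mass $y/(y+(x-y)e^{\bar\lambda x})$ at $x$. There is a largest $x_*$ for which $S_{x_*}$ satisfies Condition 2, and*
$$
\frac1{M_*}=1-\frac{y}{x_*}\big(1-e^{-\bar\lambda x_*}\big).
$$
*Moreover, $1/(1+e)\le v_a\le1$, $\ 1\le c_a\le8^a$, and $c_{1/2}=\sqrt8$.*

The proof is in Appendix A.3.

**Conventions.** Replacing $(R,y)$ by $(\sigma R,\sigma y)$ changes neither $I$ nor the constants. From now on we take $\sigma=1$, so that $y>m$ and $\bar\lambda=1-a$. We write
$$
K(T)=(eT/m)^m,
$$
and $\mathsf D_x$ denotes the point mass at $x$. Constants may depend on $y,\gamma,m$, and all error terms in upper bounds are uniform over $\mathcal P$. When bounding expected risk we set $\delta=1/e$, so that $\epsilon=1/n$ and $L=\log n$. In all cases $n\epsilon\ge1$.

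## 3 Convergence results

The empirical plug-in estimator is infinite when all observations fall below $y$. This event has positive probability, so some modification is needed. One option is to restrict the dual variable to $[0,\bar\lambda]$, which is the version controlled by the argument in [18]. Proposition 2 below shows that this does not suffice at high confidence.

We instead cap the largest observations. Let $R_{(k)}$ be the $k$th largest observation, and let $\hat P_k$ be the empirical distribution of the values $R_i\wedge R_{(k)}$.

**Theorem 2.** *Let $a>0$ and $k=\lceil3\log(9/\delta)\rceil$. There are $C,\epsilon_0>0$ such that, for $\delta\le1/4$ and $\epsilon\le\epsilon_0$,*
$$
\sup_{P\in\mathcal P}P^n\big(|I(\hat P_k)-I(P)|>C\,r(\epsilon)\big)\le\delta.
$$
*If $a>1/2$, then $C$ can be replaced by $\sqrt{2V_*}+o(1)$ as $\delta,\epsilon\to0$.*

The proof, in Appendix B.1, controls only three scalar averages. Strong convexity of the dual problem takes the place of chaining.

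To reach the remaining constants for $a>0$, we split the sample. Form $\hat P_k$ from the first $n_0=\lceil n/L\rceil$ observations, now with $k=\lceil3L\log(1/\delta)\rceil$. Let $\hat\lambda$ be the smallest maximizer of $J_{\hat P_k}$ on $[0,\bar\lambda]$. The error in $\hat\lambda$ affects the dual value only at second order. It thus remains to estimate the mean $M_P(\hat\lambda)$ from the other $n_1=n-n_0$ observations.

For $a>1/2$, we use their sample mean of $e^{\hat\lambda R}$, denoted $\hat M$, and put $\hat I=\hat\lambda y-\log\hat M$. For $0<a\le1/2$, put
$$
T=L+\sqrt L,\qquad Z_i=\big(e^{R_i\wedge T}/K(T)\big)^{\hat\lambda},\qquad \mu_0=M_*K(T)^{-\bar\lambda},
$$
and
$$
\hat I=\hat\lambda\,(y-\log K(T))-\log(\hat\mu\vee\mu_0). \tag{3}
$$
Here $\hat\mu$ estimates the mean of the $Z_i$ as in the next lemma. In both regimes we project $\hat I$ onto $[0,y]$.

**Lemma 2.** *Let $0<a\le1/2$, and let $Z_1,\dots,Z_n$ be i.i.d., bounded and nonnegative, with $EZ^p\le1$.*

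*(a) There is an estimator with $E|\hat\mu-EZ|\le(v_a+o(1))n^{-a}$, uniformly over all such laws.*

*(b) There is $t\in(0,1)$, depending only on $a$, with the following property. For $\xi>0$, put $W=c_a\xi^a$ and $\alpha=\xi/(atW)$. Then*
$$
\hat\mu=\frac1{n\alpha}\sum_{i=1}^n\log(1+\alpha Z_i)+\Big(\frac12-at\Big)W
$$
*satisfies $|\hat\mu-EZ|\le W/2$ with probability at least $1-2e^{-n\xi}$.*

**Theorem 3.** *For $a>0$, the two-stage estimator gives $\mathfrak M_n\le(A+o(1))r(1/n)$. For $0<a\le1/2$, it also gives $\mathfrak M_{n,\delta}\le(B+o(1))r(\epsilon)$ as $\delta,\epsilon\to0$.*

Appendices B.2 and B.3 contain the proofs.

When $a=0$, the maximizer can lie so close to $1$ that the data cannot locate it. We maximize over the range where $M_P$ can be estimated, and add half of the largest possible remainder. With $s=(m+1)(\log L)/L$ and $k=\lceil3L\log(1/\delta)\rceil$, use the full sample to form
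$$
\hat I=\max_{\lambda\in\Lambda}J_{\hat P_k}(\lambda)+\frac{ys}2,\qquad \Lambda=\{0,1/L,2/L,\dots\}\cap[0,1-s]. \tag{4}
$$

**Theorem 4.** *Let $a=0$. For $\delta\le1/e$ and small $\epsilon$, the estimator (4) has error at most $ys/2+C/L$ with probability at least $1-\delta$. With $\delta=1/e$, its expected error satisfies the same bound.*

This is proved in Appendix B.4.

## 4 Fundamental hardness

The lower bound in (1) is obtained by perturbing a Gamma density. Harder instances exist, because Condition 2 does not impose a Gamma tail pointwise. It allows an atom at a large point $x$ with mass almost $K(x)e^{-x}$. This exceeds the tail probability of $\mathsf{Gamma}(m,1)$ by a factor of order $x$.

An atom of mass about $1/n$ can therefore sit near $\log n+m\log\log n$. Such an atom contributes about $n^{-a}(\log n)^{m(1-a)}$ to $M_P(\bar\lambda)$. We attach these atoms to a base distribution that has $\lambda^*=\bar\lambda$ and nearly attains $M_*$. This embeds the whole Poisson problem in $\mathcal P$.

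**Theorem 5.** *Let $0<a\le1/2$ and $\gamma<\gamma_{\max}$. Then the lower bounds in all three parts of Theorem 1 hold.*

The proof is in Appendix C.2. In the parametric regime, bounded perturbations of the density suffice.

**Theorem 6.** *Let $a>1/2$ and $\gamma<\gamma_{\max}$. Then the lower bounds in all three parts of Theorem 1 hold.*

Without Condition 3, a single undetectable atom changes the stability by an amount of order $\log\log n/\log n$.

**Theorem 7.** *Let $a=0$. Then $\mathfrak M_n\ge(A-o(1))r(1/n)$. Also, $\mathfrak M_{n,\delta}\ge(B-o(1))r(\epsilon)$ as $\epsilon\to0$, uniformly over $\delta\le1/4$.*

These are proved in Appendices C.3 and C.4. Theorems 2–7 together give Theorem 1.

The construction behind Theorem 5 also shows that a sharper analysis of the plug-in estimator could not give Theorem 2.

**Proposition 2.** *Let $0<a\le1/2$, $\gamma<\gamma_{\max}$, and $\delta=n^{-\beta}$ with $0<\beta<a/(1-a)$. For large $n$, there is $P\in\mathcal P$ under which the plug-in estimator errs by more than $n^{-a+\beta(1-a)}$ with probability greater than $\delta$. This holds whether or not the dual variable is restricted to $[0,\bar\lambda]$.*

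At this confidence level the minimax error is $n^{-a+o(1)}$. The proof is in Appendix C.5.

## 5 Discussion

For $0<a\le1/2$, the risk separates into three factors. Estimating a mean under a $p$th moment bound contributes $v_an^{-a}$. The envelope in Condition 2 contributes $K(\log n)^{1-a}$. The requirement that the tilted mean reach $y$ contributes $1/M_*$.

Some questions remain. We have no closed form for $v_a$, and $V_*$ is given as a supremum over the class. For fixed $\delta$ and $a>0$, we determine $\mathfrak M_{n,\delta}$ only up to a constant factor. We do not treat the endpoint $\gamma=\gamma_{\max}$, which lies outside the range of [18]. Finally, for $a\le1/2$ the estimators that attain the exact constants use the parameters of the class. We do not know whether this is necessary.

## Appendix A. Duality results

Put
$$
H(\lambda)=(1-\lambda)^{-m}-1,\qquad \Phi(P)=E_P\big[(R-y)e^{\bar\lambda R}\big].
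$$
Condition 2 says that $M_P-1\le H$ on $[0,1)$. For $a>0$, Condition 3 says that $\Phi(P)\ge0$. Both constraints are linear in $P$.

We often use that $M_P\ge1$. Also, for each fixed $b<1$, Condition 2 bounds $M_P$ and each of its derivatives on $[0,b]$, uniformly over $\mathcal P$.

### A.1 A local expansion

**Lemma 3.** *Let $a>0$, $P\in\mathcal P$ and $\lambda^*=\lambda^*(P)$. Let $S$ be a law on $[0,\infty)$ with $M_S$ finite on $[0,1)$ and $E_SR\le(y+m)/2$. Put*
$$
\Delta_0=M_S(\lambda^*)-M_P(\lambda^*),\qquad \Delta_1=M_S'(\lambda^*)-M_P'(\lambda^*),\qquad \Delta=|\Delta_0|+|\Delta_1|.
$$
*There are $c,C>0$, independent of $P$ and $S$, such that if $\Delta\le c$, then $J_S$ has a unique maximizer and*
$$
|\lambda^*(S)-\lambda^*|\le C\Delta,\qquad \Big|I(S)-I(P)+\frac{\Delta_0}{M_P(\lambda^*)}\Big|\le C\Delta^2.
$$

*Proof.* Let $G(\lambda)=E_Se^{\lambda(R-y)}=e^{-J_S(\lambda)}$. On $[0,1)$ we have $G\ge e^{-y}$ and
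$$
G''\ge e^{-y}E_S(R-y)^2\ge e^{-y}(y-m)^2/4=:\kappa.
$$
Since $M_P'(\lambda^*)=yM_P(\lambda^*)$,
$$
G'(\lambda^*)=e^{-\lambda^*y}(\Delta_1-y\Delta_0)=O(\Delta).
$$
For small $\Delta$ it follows that $G'(\lambda^*+a/2)>0$, while $G'(0)<0$. By convexity, $G$ has a unique minimizer $\lambda^*(S)$, which lies in $(0,1)$. Strong convexity gives
$$
|\lambda^*(S)-\lambda^*|\le\frac{|G'(\lambda^*)|}\kappa,\qquad 0\le G(\lambda^*)-\min G\le\frac{G'(\lambda^*)^2}{2\kappa}.
$$
Hence $I(S)=J_S(\lambda^*)+O(\Delta^2)$. To finish, expand the logarithm in $J_S(\lambda^*)=I(P)-\log(1+\Delta_0/M_P(\lambda^*))$. ∎

### A.2 Tail bounds

**Lemma 4.** *Let $P\in\mathcal P$ and $T>m$. Then*
$$
P(R>T)\le K(T)e^{-T},\qquad E_Pe^{R\wedge T}\le K(T).
$$
*If $f(x)=x^je^{\lambda x}$ with $j\in\{0,1\}$ and $0\le\lambda\le1-(m+1)/T$, then*
$$
E_P[f(R);R>T]\le f(T)K(T)e^{-T}.
$$

*Proof.* With $b=1-m/T$, Condition 2 gives $E_Pe^{b(R-T)}\le K(T)e^{-T}$. The function $e^{b(x-T)}$ dominates both $\mathbf 1\{x>T\}$ and $e^{(x\wedge T)-T}$. It also dominates $\mathbf 1\{x>T\}f(x)/f(T)$, because $x/T\le e^{(x-T)/T}$. ∎

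### A.3 Proof of Proposition 1

**The constant $M_*$.** Let $\mathcal C$ be the set of laws on $[0,\infty)$ that satisfy Condition 2 and $\Phi=0$. Since $\Phi(\mathsf D_0)=-y$, mixing any $P\in\mathcal P$ with a suitable weight of $\mathsf D_0$ gives a member of $\mathcal C$ without increasing $M(\bar\lambda)$. Conversely, mixing a member of $\mathcal C$ with an arbitrarily small positive weight of a member of $\mathcal P$ gives a member of $\mathcal P$. Hence $M_*=\inf_{S\in\mathcal C}M_S(\bar\lambda)$.

Direct calculation gives $\Phi(S_x)=0$ and
$$
1/M_{S_x}(\bar\lambda)=1-y(1-e^{-\bar\lambda x})/x.
$$
So $M_{S_x}(\bar\lambda)$ decreases continuously from $e^{\bar\lambda y}$ to $1$ as $x$ runs over $(y,\infty)$.

Take $S\in\mathcal C$. Then $1<M_S(\bar\lambda)<e^{\bar\lambda y}$, because $S\ne\mathsf D_0$ and $J_S(\bar\lambda)=\max J_S>0$. Choose $x$ with $M_{S_x}(\bar\lambda)=M_S(\bar\lambda)$. Both laws have $\Phi=0$, so the derivatives at $\bar\lambda$ also agree. We claim that $M_{S_x}(\lambda)\le M_S(\lambda)$ for all $\lambda\in(0,1)$.

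Fix $\beta=\lambda/\bar\lambda\ne1$, let $b_1=e^{\bar\lambda x}$, and consider
$$
\varphi(b)=b^\beta-k_0-k_1b-k_2b\log b,\qquad b\ge1.
$$
Choose the coefficients so that $\varphi(1)=\varphi(b_1)=\varphi'(b_1)=0$. By Rolle's theorem, these conditions force the second derivative to vanish at some $b_0\in(1,b_1)$. The same argument without the term $b^\beta$ shows that the homogeneous system has only the zero solution, so the coefficients exist.

The function $b\varphi''(b)=\beta(\beta-1)b^{\beta-1}-k_2$ is increasing. Thus $\varphi$ is convex on $[b_0,\infty)$, and its double zero at $b_1$ makes it nonnegative there. On $[1,b_0]$ it is concave with nonnegative endpoint values. So $\varphi\ge0$ on $[1,\infty)$, and
$$
M_S(\lambda)-M_{S_x}(\lambda)=E_S\,\varphi(e^{\bar\lambda R})\ge0.
$$

This proves the claim, so $S_x\in\mathcal C$. The set $\{x>y:S_x\in\mathcal C\}$ is therefore nonempty, and it is closed in $(y,\infty)$. It is bounded, since $M_{S_x}(\lambda)\to\infty$ as $x\to\infty$ for any $\lambda\in(\bar\lambda,1)$. Its largest element gives $M_*$.

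**The constant $v_a$.** Take $\hat\theta=\sum_{z\le1}zN_z$, and let $\omega=\int_{z\le1}z^p\,d\nu$. The variance is at most $\omega$, and the absolute bias is at most $1-\omega$. The mean squared error is thus at most $1$, so $v_a\le1$.

If an estimator outputs $b$ when all counts vanish, its risks at $\nu=0$ and $\nu=\mathsf D_1$ are at least $|b|$ and $|1-b|/e$. Hence $v_a\ge1/(1+e)$.

**The constant $c_a$.** The claims follow from $u^2/8\le d_{1/2}(u)\le\chi(u)\le1$ and from $\chi(u)=u^2/8+O(u^3)$ as $u\to0$. ∎

## Appendix B. Proof of convergence results

### B.1 Proof of Theorem 2

For $1\le k\le n$, put $\zeta=k/(3n)$. The function $K(T)e^{-T}$ decreases from $1$ to $0$ on $[m,\infty)$. Let $T_\zeta$ be the point where it equals $\zeta$. Then $T_\zeta\sim\log(1/\zeta)$ as $\zeta\to0$.

**Lemma 5.** *Let $P\in\mathcal P$ and $T=T_\zeta$, and let $f(x)=x^je^{\lambda x}$ be as in Lemma 4. With probability at least $1-3e^{-k/3}$,*
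$$
|E_{\hat P_k}f-E_Pf|\le\sqrt{2\zeta\operatorname{Var}_Pf(R\wedge T)}+5\zeta f(T). \tag{5}
$$
*For every $b\in[\lambda\vee\frac12,1]$, the right side is at most*
$$
7\,T^j\zeta^{1-b}K(T)^b. \tag{6}
$$

*Proof.* By Lemma 4, $P(R>T)\le\zeta$. The Chernoff bound shows that at least $k$ observations exceed $T$ with probability at most $e^{-k+(e-1)n\zeta}\le e^{-k/3}$.

Outside this event, $R_{(k)}\le T$, and $R_i\wedge R_{(k)}$ differs from $R_i\wedge T$ for fewer than $k$ indices. The corresponding averages of $f$ differ by at most $3\zeta f(T)$.

By Bernstein's inequality [3, Theorem 2.10], with probability at least $1-2e^{-n\zeta}$, the average of $f(R_i\wedge T)$ is within
$$
\sqrt{2\zeta\operatorname{Var}_Pf(R\wedge T)}+\zeta f(T)/3
$$
of its expectation. By Lemma 4, that expectation is within $\zeta f(T)$ of $E_Pf$. This proves (5).

For (6), Lemma 4 gives
$$
E_Pf(R\wedge T)^2\le T^{2j}e^{(2b-1)T}K(T)=T^{2j}\zeta e^{2bT}.
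$$
So the right side of (5) is at most $(\sqrt2+5)T^j\zeta e^{bT}$, and $\zeta e^{bT}=\zeta^{1-b}K(T)^b$. ∎

Now let $a>0$ and let $\zeta$ be small. Apply Lemma 5 to the three functions $x$, $e^{\lambda^*x}$ and $xe^{\lambda^*x}$, where $\lambda^*=\lambda^*(P)$.

If $a\le1/2$, use (6) with $b=\bar\lambda$. If $a>1/2$, use (5). In that case $\operatorname{Var}_Pf(R\wedge T)\le\operatorname{Var}_Pf(R)\le C$, because $f(R\wedge T)=f(R)\wedge f(T)$ and $2\bar\lambda<1$. Also $\zeta f(T)\le T\zeta^aK(T)=o(\sqrt\zeta)$.

In both cases, with probability at least $1-9e^{-k/3}$, the law $S=\hat P_k$ satisfies the hypotheses of Lemma 3 with
$$
|\Delta_0|\le Cr(\zeta),\qquad|\Delta_1|\le Cr(\zeta)\log(1/\zeta).
$$
On that event,
$$
|I(\hat P_k)-I(P)|\le Cr(\zeta),\qquad|\lambda^*(\hat P_k)-\lambda^*|\le Cr(\zeta)\log(1/\zeta). \tag{7}
$$
For $a>1/2$, inequality (5) sharpens the first bound to $\sqrt{2\zeta V(P)}+o(\sqrt\zeta)$.

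With $k=\lceil3\log(9/\delta)\rceil$, the failure probability is at most $\delta$. We have $\epsilon\le\zeta\le3\epsilon$ for $\delta\le1/4$, and $\zeta/\epsilon\to1$ as $\delta\to0$. Both assertions follow. ∎

### B.2 Proof of Lemma 2

**Part (a).** Let $n'=n-n^{2/3}$, and draw an independent $N\sim\mathsf{Poisson}(n')$. For the analysis, extend the sample to an infinite i.i.d. sequence. For $i\le N$, round $(n')^{-1/p}Z_i$ down to a multiple of $n^{-2}$, and discard the zeros. The resulting counts follow the Poisson model with some $\nu\in\mathcal N$, and
$$
|\theta(\nu)-(n')^aEZ|\le1/n.
$$

Take $\hat\theta$ with maximal risk at most $v_a+1/n$. If $N\le n$, output $(n')^{-a}\hat\theta$ projected onto $[0,1]$. Otherwise output $0$. Since $EZ\in[0,1]$, the risk is at most
$$
(n')^{-a}(v_a+2/n)+\Pr(N>n)=(v_a+o(1))n^{-a}.
$$
Averaging the output over $N$ removes the randomization without increasing the risk.

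**Part (b).** Put $q=1/a$. The function $d_t(u)$ is concave in $t$, and its power series in $u$ has nonnegative coefficients. Therefore $d_t(u)/u^q$ is concave in $t\in[0,1]$ and convex in $\log u\in(-\infty,0)$.

Sion's theorem [21] allows us to interchange maximum and infimum for a continuous concave–convex function when one of the two convex domains is compact. Hence
$$
\max_t\inf_u\frac{d_t(u)}{u^q}=\inf_u\frac{\chi(u)}{u^q}=c_a^{-q}.
$$
Let $t$ attain the maximum. Since $d_0=d_1=0$, we have $t\in(0,1)$, and
$$
d_t(u)\ge(u/c_a)^q\qquad\text{for }0\le u<1. \tag{8}
$$

Write $\mu=EZ$ and $\tilde\mu=(n\alpha)^{-1}\sum_i\log(1+\alpha Z_i)$. We have $Ee^{n\alpha\tilde\mu}=(1+\alpha\mu)^n\le e^{n\alpha\mu}$. By Markov's inequality, with probability at least $1-e^{-n\xi}$,
$$
\tilde\mu-\mu\le\xi/\alpha=atW.
$$

For the other direction, put $\tau=t/(1-t)$ and $U=1-(1+\alpha Z)^{-1/(1-t)}\in[0,1)$. Both $(1-U)^t$ and $(1+\alpha Z)(1-U)$ equal $(1+\alpha Z)^{-\tau}$. This gives the identity
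$$
\alpha Z+\frac{(1+\alpha Z)^{-\tau}-1}{\tau}=\alpha ZU-\frac{d_t(U)}t.
$$
By Hölder's inequality and (8), the expectation of the right side is at most
$$
\alpha\|U\|_q-\frac{(\|U\|_q/c_a)^q}t\le\max_{b\ge0}\Big\{\alpha b-\frac{(b/c_a)^q}t\Big\}=\alpha W-\frac\xi t.
$$
The last equality holds because our choice of $\alpha$ puts the maximum at $b=W$. Therefore
$$
E(1+\alpha Z)^{-\tau}\le\exp\{\tau(\alpha W-\xi/t-\alpha\mu)\}.
$$
Apply Markov's inequality to $e^{-n\tau\alpha\tilde\mu}$. With probability at least $1-e^{-n\xi}$,
$$
\mu-\tilde\mu\le W-\frac\xi{t\alpha}+\frac\xi{\tau\alpha}=(1-at)W.
$$
Adding $(1/2-at)W$ to $\tilde\mu$ centers the resulting interval of length $W$. ∎

### B.3 Proof of Theorem 3

**First stage.** Here $\zeta=k/(3n_0)\sim L^2\epsilon$. So (7) holds outside an event of probability at most $9\delta^L$.

On the good event, $\hat\lambda=\lambda^*(\hat P_k)\wedge\bar\lambda$, which is at least as close to $\lambda^*$ as $\lambda^*(\hat P_k)$ is. Since $J_P'(\lambda^*)=0$ and $|J_P''|\le C$ on $[0,\bar\lambda]$,
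$$
|\hat\lambda-\lambda^*|\le L^{C}r(\epsilon),\qquad0\le I(P)-J_P(\hat\lambda)\le L^{C}r(\epsilon)^2=o(r(\epsilon)). \tag{9}
$$
For expected risk, the bad event contributes at most $9y/n=o(r(1/n))$. For high confidence, its probability is eventually at most $\delta/2$. From now on we condition on a first-stage sample satisfying (9). Note that $n_1\sim n$.

**Second stage, $0<a\le1/2$.** Write $K=K(T)$, so that $K\sim K(L)$. Since $p\hat\lambda\le1$, Lemma 4 and Jensen's inequality give $EZ^p\le1$.

Put $\mu=K^{-\hat\lambda}M_P(\hat\lambda)$, so that $J_P(\hat\lambda)=\hat\lambda(y-\log K)-\log\mu$. For small $\epsilon$, $\log K$ exceeds $(\log M_P)'$ on $[0,\bar\lambda]$, uniformly over $\mathcal P$. Then $\lambda\mapsto K^{-\lambda}M_P(\lambda)$ decreases on that interval, and
$$
\mu\ge K^{-\bar\lambda}M_P(\bar\lambda)\ge\mu_0.
$$
Lemma 4 also bounds the truncation bias:
$$
0\le\mu-EZ\le Ke^{-aT}=K\epsilon^ae^{-a\sqrt L}=o(\epsilon^a).
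$$
The logarithm is $(1/\mu_0)$-Lipschitz on $[\mu_0,\infty)$. So (3) and (9) give
$$
|\hat I-I(P)|\le\frac{K^{1-a}}{M_*}\,|\hat\mu-EZ|+o(r(\epsilon)).
$$
Recall that $r(\epsilon)=\epsilon^aK(L)^{1-a}$. Lemma 2(a) now gives the bound on expected risk. Lemma 2(b), with $\xi=\log(4/\delta)/n_1\sim\epsilon$, gives the high-confidence bound.

**Second stage, $a>1/2$.** Let $X_i=e^{\hat\lambda R_i}/M_P(\hat\lambda)-1$, with average $\bar X$. Since $1+\bar X\ge1/M_P(\bar\lambda)\ge a^m$,
$$
|\hat I-I(P)|\le|\bar X|+C\bar X^2+o(n^{-1/2}).
$$
The function $M_P(2\lambda)/M_P(\lambda)^2$ is uniformly Lipschitz on $[0,\bar\lambda]$. By (9), $\operatorname{Var}X_i\le V_*+o(1)$.

The $X_i$ are centered and have uniformly bounded moments of a fixed order in $(2,1/\bar\lambda)$. Consider any sequence of pairs $(P,\hat\lambda)$ along which the variance converges, say to $V\le V_*$. Then $\sqrt{n_1}\bar X$ converges in law to $\mathsf N(0,V)$, by Lyapunov's theorem if $V>0$ and by Chebyshev's inequality if $V=0$. It is bounded in $L^2$, so its absolute mean converges too.

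Every sequence has such a subsequence, so $\sqrt n\,E|\bar X|\le\sqrt{2V_*/\pi}+o(1)$ uniformly. Since $E\bar X^2=O(1/n)$, the proof is complete. ∎

### B.4 Proof of Theorem 4

Now $\zeta=k/(3n)\sim L\epsilon$ and $T_\zeta\sim L$. In particular, $s\ge(m+1)/T_\zeta$ for small $\epsilon$. Apply (6) with $j=0$ and $b=1-s$ at each point of $\Lambda$. Outside an event of probability at most $3(L+1)\delta^L$,
$$
\max_{\lambda\in\Lambda}|M_{\hat P_k}(\lambda)-M_P(\lambda)|\le7\zeta^sK(T_\zeta)=O(1/L),
$$
because $\zeta^s\sim\epsilon^s=L^{-(m+1)}$. Both generating functions are at least $1$, so the same bound holds for $|J_{\hat P_k}-J_P|$.

Since $M_P$ is increasing, rounding $\lambda^*(P)$ down to $\Lambda$ lowers $J_P$ by at most $y(s+1/L)$. Thus
$$
0\le I(P)-\max_\Lambda J_P\le y(s+1/L).
$$
On the good event, it follows that $|\hat I-I(P)|\le ys/2+O(1/L)$.

The bad event has probability at most $\delta$ for large $L$. When $\delta=1/e$, it contributes $O(L/n)$ to the risk, since $\hat I\in[0,y]$. ∎

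## Appendix C. Proof of fundamental hardness results

### C.1 Preliminaries

We begin with a standard change-of-measure bound.

**Lemma 6.** *Let $P_1,P_2\in\mathcal P$ and $S\ll P_1,P_2$. Suppose that $\ell_j=\log(dS/dP_j)$ satisfies $E_S\ell_j\le\kappa\epsilon$ and $E_S\ell_j^2\le\tau\epsilon$ for $j=1,2$. Then*
$$
\mathfrak M_{n,\delta}\ge\tfrac12|I(P_1)-I(P_2)|
$$
*in each of the following cases:*

*(a) $\kappa<1$, and $\delta$ is below a threshold depending only on $\kappa$ and $\tau$;*

*(b) $\kappa+3\sqrt\tau\le1/5$ and $\delta\le1/4$.*

*Proof.* Fix an estimator and $t<|I(P_1)-I(P_2)|/2$. The events $F_j=\{|\hat I-I(P_j)|>t\}$ cover the sample space, so $S^n(F_j)\ge1/2$ for some $j$. By Chebyshev's inequality,
$$
\sum_i\ell_j(R_i)\le\kappa n\epsilon+3\sqrt{\tau n\epsilon}
$$
with $S^n$-probability at least $8/9$. Changing measure on the intersection of these two events gives
$$
P_j^n(F_j)\ge\tfrac13\exp\big(-\kappa n\epsilon-3\sqrt{\tau n\epsilon}\big).
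$$
Since $n\epsilon=\log(1/\delta)$, this exceeds $\delta$ in case (a). In case (b) it is at least $\delta^{1/5}/3$, which exceeds $\delta$ because $4^{-4/5}<1/3$. ∎

Suppose now that $0<\gamma<\gamma_{\max}$. Call $P\in\mathcal P$ *interior* if $\Phi(P)>0$ and $M_P-1\le\rho H$ for some $\rho<1$.

Because $\gamma<\gamma_{\max}$, some member of $\mathcal P$ has $\Phi>0$. Mixing it with a small weight of $\mathsf D_0$ gives an interior distribution $P^\circ$. By linearity, $(1-\omega)P+\omega P^\circ$ is interior for every $P\in\mathcal P$ and $\omega\in(0,1]$.

### C.2 Proof of Theorem 5

**Lemma 7.** *For each $\eta>0$, there are $P_0\in\mathcal P$ and $\rho<1$ such that:*

- *$\lambda^*(P_0)=\bar\lambda$ and $M_0:=M_{P_0}(\bar\lambda)\le M_*+\eta$;*
- *$M_{P_0}-1\le\rho H$, and $(1-\lambda)^mM_{P_0}(\lambda)\to0$ as $\lambda\uparrow1$;*
- *the atoms of $P_0$ lie in a bounded set.*

*Proof.* Start from an interior distribution with $M(\bar\lambda)<M_*+\eta$. The three strict inequalities
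$$
M(\bar\lambda)<M_*+\eta,\qquad\Phi>0,\qquad\sup_{0<\lambda<1}\frac{M(\lambda)-1}{H(\lambda)}<1
$$
survive replacing $R$ by $R\wedge b$ for large $b$. They also survive mixing the result with a small weight of $\mathsf{Gamma}(m/2,1)$. This restores Condition 1 and gives the required behavior as $\lambda\uparrow1$. Finally, mix with the weight of $\mathsf D_0$ that makes $\Phi=0$. This last step only decreases $M$. ∎

Fix $\eta\in(0,1)$ and such a $P_0$. For a finitely supported measure $\nu$ on $(0,\infty)$ with total mass $|\nu|$, define
$$
x(z)=L+\log K(L)+p\log z,\qquad P_\nu=(1-\epsilon|\nu|)P_0+\epsilon\sum_z\nu\{z\}\,\mathsf D_{x(z)}.
$$

**Lemma 8.** *Fix $\nu$ with $\int z^p\,d\nu<1$. Then $P_\nu\in\mathcal P$ for small $\epsilon$, and*
$$
I(P_\nu)=I(P_0)-\Big(\frac{\theta(\nu)}{M_0}+o(1)\Big)r(\epsilon).
$$

*Proof.* For small $\epsilon$, every added atom satisfies $x(z)\ge L>y$. Hence $\Phi(P_\nu)\ge0$. Condition 1 is inherited from $P_0$.

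For Condition 2, note that $M_{P_\nu}\le M_{P_0}+\Psi$, where
$$
\Psi(\lambda)=\epsilon\sum_z\nu\{z\}\big(e^{\lambda x(z)}-1\big).
$$
We have $\sup_{b>0}b^me^{-bx}=1/K(x)$ and $\epsilon e^{x(z)}=z^pK(L)$. Therefore
$$
(1-\lambda)^m\Psi(\lambda)\le\sum_z\nu\{z\}\frac{\epsilon e^{x(z)}}{K(x(z))}\le\int z^p\,d\nu<1. \tag{10}
$$
By Lemma 7, Condition 2 thus holds on an interval $[\lambda_1,1)$, with $\lambda_1\in(0,1)$ independent of $\epsilon$. On $[0,\lambda_1]$, convexity of $\Psi$ and the bound $H(\lambda)\ge m\lambda$ give
$$
\Psi(\lambda)\le\frac{\Psi(\lambda_1)}{m\lambda_1}H(\lambda). \tag{11}
$$
As $\Psi(\lambda_1)\to0$, this is eventually at most $(1-\rho)H(\lambda)$. So $P_\nu\in\mathcal P$.

Finally, $\epsilon e^{\bar\lambda x(z)}=z\,r(\epsilon)$. In Lemma 3 with $P=P_0$ and $S=P_\nu$, we therefore have $\Delta_0=\theta(\nu)r(\epsilon)+O(\epsilon)$ and $\Delta_1=O(Lr(\epsilon))$. The expansion follows. ∎

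**Expected risk.** Fix $v<v_a$. We first show that there is a finite set $F\subset\mathcal N$ on which every estimator has maximal risk greater than $v$.

The Poisson problem has a countable sample space $\mathcal X$, namely the finite multisets of positive rationals. The space $[0,\infty]^{\mathcal X}$ of estimators is compact, and each risk is lower semicontinuous on it by Fatou's lemma. If no such $F$ existed, the finite intersection property would give an estimator with risk at most $v$ on all of $\mathcal N$. That estimator is finite-valued, because each sample point has positive probability under some $\nu$. This contradicts $v<v_a$.

Multiplying all support points by a rational number less than $1$ scales the minimax risk over $F$ by that number. Since $v<v_a$ was arbitrary, we may assume that $\int z^p\,d\nu<1$ for all $\nu\in F$.

Set $\epsilon=1/n$, and let $\hat I$ be any estimator of stability. From a Poisson observation with $N\le n$ points, build a sample as follows. Map each point $z$ to $x(z)$, add $n-N$ independent draws from $P_0$, and permute at random. If $N>n$, use an arbitrary sample.

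By Le Cam's inequality, the total variation distance between $\mathsf{Poisson}(|\nu|)$ and $\mathsf{Binomial}(n,|\nu|/n)$ is at most $|\nu|^2/n$. So the law of our sample is within $|\nu|^2/n$ of $P_\nu^n$.

Let $\hat\theta$ be $M_0(I(P_0)-\hat I)/r(1/n)$, projected onto $[0,\max_F\theta]$ and averaged over the added randomness. Lemma 8 gives
$$
v\le\max_{\nu\in F}E_\nu|\hat\theta-\theta(\nu)|\le\frac{M_0}{r(1/n)}\sup_{P\in\mathcal P}E_P|\hat I-I(P)|+o(1),
$$
where the $o(1)$ term does not depend on $\hat I$. Let $n\to\infty$, and then $v\uparrow v_a$ and $\eta\downarrow0$. This proves the lower bound in part 1.

**High confidence.** Fix $u\in(0,1)$ and $h>0$. Take $w$ from (2), and choose $z$ with $hz^p=1-\eta$. Let $P_1$, $P_2$ and $S$ be the laws $P_\nu$ for
$$
\nu=w_1h\mathsf D_z,\quad w_2h\mathsf D_z,\quad wh\mathsf D_z
$$
respectively, where $w_1=1$ and $w_2=1-u$.

For small $\epsilon$, $P_0$ has no atom at $x(z)$. The likelihood ratios are then those of Bernoulli laws, so
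$$
E_S\ell_j=\epsilon h\Big(w\log\frac w{w_j}-w+w_j\Big)+O(\epsilon^2)=\epsilon h\chi(u)+O(\epsilon^2),
$$
$$
E_S\ell_j^2=\epsilon hw\log^2(w/w_j)+O(\epsilon^2).
$$
For $j=2$, the first line uses $-w\log(1-u)=u$. By Lemma 8,
$$
|I(P_1)-I(P_2)|=(uhz/M_0+o(1))\,r(\epsilon).
$$

Choose $h=(1-\eta)/\chi(u)$, so that $uhz=(1-\eta)u/\chi(u)^a$. Lemma 6(a) gives
$$
\liminf_{\delta,\epsilon\to0}\frac{\mathfrak M_{n,\delta}}{r(\epsilon)}\ge\frac{(1-\eta)\,u}{2(M_*+\eta)\chi(u)^a}.
$$
Letting $\eta\downarrow0$ and taking the supremum over $u$ proves the lower bound in part 2.

For part 3, fix $u=\eta=1/2$, take $h$ to be a small constant, and apply Lemma 6(b). ∎

### C.3 Proof of Theorem 6

By Lemma 3, the maximizer for $(1-\omega)P+\omega P^\circ$ tends to $\lambda^*(P)$ as $\omega\downarrow0$. Since $2\bar\lambda<1$, the value of $V$ converges as well. Hence $V_*$ is the supremum of $V$ over interior distributions.

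Fix $\eta\in(0,1)$ and an interior $P_0$ with $\sqrt{V(P_0)}>(1-\eta)\sqrt{V_*}$. With $\lambda^*=\lambda^*(P_0)$, the function $\psi=e^{\lambda^*R}/M_{P_0}(\lambda^*)-1$ has mean zero and variance $V(P_0)$. By truncating, centering and rescaling $\psi$, we obtain a bounded $g$ with
$$
E_{P_0}g=0,\qquad E_{P_0}g^2=1,\qquad\beta:=E_{P_0}[g\psi]>(1-\eta)\sqrt{V_*}.
$$

Put $dP_h=(1+hg)\,dP_0$. For small $|h|$, we have $1+hg\ge1/2$, $\Phi(P_h)>0$, and
$$
M_{P_h}-1\le(1+|h|\,\|g\|_\infty)(M_{P_0}-1)\le H.
$$
So $P_h\in\mathcal P$, and Lemma 3 gives $I(P_h)=I(P_0)-\beta h+O(h^2)$.

The family $(P_h)$ is differentiable in quadratic mean at $0$, with Fisher information $1$. For such a family and a functional with derivative $-\beta$, the local asymptotic minimax theorem [22, Theorem 8.11] bounds the limiting rescaled absolute risk of every estimator sequence from below by $E|\mathsf N(0,\beta^2)|$. Thus
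$$
\liminf_{n\to\infty}\sqrt n\,\mathfrak M_n\ge\beta\sqrt{2/\pi}.
$$
Letting $\eta\downarrow0$ proves the lower bound in part 1.

For the other parts, apply Lemma 6 to the pair $P_h,P_{-h}$ with $S=P_0$. Here $E_S\ell_j=h^2/2+O(h^3)$ and $E_S\ell_j^2=O(h^2)$. Half the separation is $\beta h+O(h^2)$. Taking $h=\sqrt{2(1-\eta)\epsilon}$ in case (a), and then letting $\eta\downarrow0$, gives part 2. Taking $h=c\sqrt\epsilon$ with small $c$ in case (b) gives part 3. ∎

### C.4 Proof of Theorem 7

Let $\omega=\epsilon/L$, and define $x$ by $\omega e^x=K(L)/2$. Then $x\sim L$, and $x\ge L$ for small $\epsilon$. Consider
$$
P_0=(1-\epsilon)\mathsf D_0+\epsilon\,\mathsf{Gamma}(m,1),\qquad P_1=(1-\omega)P_0+\omega\mathsf D_x.
$$
Both satisfy Condition 1, and $M_{P_0}-1=\epsilon H$.

Put $\Psi(\lambda)=\omega(e^{\lambda x}-1)$. As in (10), $(1-\lambda)^m\Psi(\lambda)\le1/2$, so $\Psi\le\frac34H$ on a fixed interval $[\lambda_1,1)$. As in (11), the same bound holds on $[0,\lambda_1]$ for small $\epsilon$. Since $M_{P_1}-1\le\epsilon H+\Psi$, both distributions lie in $\mathcal P$.

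Evaluating the dual at $1-1/L$ gives
$$
I(P_0)\ge y-y/L-\epsilon L^m.
$$

Next, fix $\eta\in(0,1)$ and put $s'=(1-\eta)(m+1)(\log L)/L$. For $\lambda\le1-s'$, we have $J_{P_1}(\lambda)\le y(1-s')$. For $1-s'\le\lambda<1$,
$$
M_{P_1}(\lambda)-1\ge\Psi(1-s')=\tfrac12K(L)e^{-s'x}-\omega=L^{-1+\eta(m+1)+o(1)}.
$$
So $\log M_{P_1}(\lambda)\ge ys'$ for small $\epsilon$, and again $J_{P_1}(\lambda)\le y(1-s')$. Hence
$$
D:=I(P_0)-I(P_1)\ge(1-o(1))\,ys'.
$$

As measures, $P_1^n\ge\rho P_0^n$, where $\rho=(1-\omega)^n\ge\delta^{2/L}$. For any estimator, the triangle inequality shows that the two risks sum to at least $\rho D$. With $\delta=1/e$ we have $\rho\to1$, so $\mathfrak M_n\ge(1-o(1))D/2$.

Similarly, for $t<D/2$, the two probabilities of an error greater than $t$ sum to at least $\rho$. If $\delta\le1/4$ and $L>4$, then $\rho>2\delta$, so $\mathfrak M_{n,\delta}\ge D/2$. Letting $\eta\downarrow0$ completes the proof. ∎

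### C.5 Proof of Proposition 2

Use Lemma 8 with $\nu=\frac12\mathsf D_1$, and with $\epsilon$ replaced by $\epsilon'=8\delta/n$. Then $I(P_\nu)=I(P_0)-O(r(\epsilon'))$.

With probability $(4+o(1))\delta$, exactly one observation equals $x=x(1)$. Conditionally on this event, the others are i.i.d. from $P_0$. The exceptional observation contributes
$$
b_n=e^{\bar\lambda x}/n\asymp n^{-a+\beta(1-a)}(\log n)^{m(1-a)}
$$
to the empirical moment generating function at $\bar\lambda$. By the assumption on $\beta$, $b_n$ decays polynomially.

Under $P_0$, the variables $e^{\bar\lambda R}$ and $Re^{\bar\lambda R}$ have finite moments of every order $p'\in(1,p)$. By the Marcinkiewicz–Zygmund law of large numbers, their sample means have error $o_P(n^{1/p'-1})$. This is $o_P(b_n)$ when $p'$ is close to $p$.

So, with conditional probability tending to one, Lemma 3 applies to $P_0$ and the empirical distribution, with $\Delta_0=(1+o(1))b_n$ and $\Delta_1=O(b_n\log n)$. The plug-in estimate then equals
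$$
I(P_0)-(1+o(1))\,b_n/M_0.
$$
Restricting the dual variable can only lower this value. Since $r(\epsilon')=o(b_n)$, both versions underestimate $I(P_\nu)$ by more than $n^{-a+\beta(1-a)}$ with probability at least $(4-o(1))\delta$. ∎
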